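# A Log-Log Latency Law for Linear Distributed Over-the-Air Computing: Beamforming Design and Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed over-the-air computing (AirComp) delivers the average of $K$ local states to all $K$ devices without a server. With about $2K$ antennas per device, the zero-forcing design of Lin, Gong and Huang does this in one round with a sum error of order $1/K$. We ask how many rounds the same accuracy takes with a small array. We assume independent Gaussian states of dimension $D$, $N$ transmit antennas per device, a fixed per-round power limit, global channel knowledge, and Rayleigh fading that is independent across links and rounds. For every $r$ above a constant, the least number of rounds in which a linear analog scheme attains expected sum error $r/K$ is

$$2\log_2^+\frac{\ln K}{\ln (rND)}+O(1).$$

Both constants depend only on the transmit SNR. In particular, single-antenna devices with scalar states need $2\log_2\log_2K+O(1)$ rounds. The upper bound uses centroid beamforming back and forth between a large group of devices and a smaller, growing one. The converse covers all linear schemes, including those with relaying, feedback, mixing of coordinates and advance knowledge of the fading. Linearity is essential, since a scheme with quantization attains error $O(1/K)$ in a constant number of rounds.

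## I. Introduction

In distributed optimization, devices connected by wireless links repeatedly average their *local state information*. AirComp forms such an average in the channel, by letting linearly modulated signals superimpose. Without a server, every device needs the average, so each transmitter has to serve many receivers at once.

Lin, Gong and Huang [1] met this requirement with simultaneous multicast beamforming. Their *zero-forcing* (ZF) design completes an aggregation in one round, but it needs at least $K-1$ transmit antennas per device. With $2K$ antennas in Rayleigh fading, their bound on the sum *mean-squared error* (MSE) is of order $1/K$. Their benchmark, single-aggregation AirComp, serves one receiver at a time. It works with small arrays and takes $K$ rounds.

These two designs leave a natural question open. *If the array cannot grow with the network, how many rounds does it take to reach the accuracy of ZF?* Collecting the average at one device and broadcasting it once is not enough. For a scalar state, one broadcast at bounded *signal-to-noise ratio* (SNR) leaves a sum error of constant order. The devices must therefore relay, and a relay forwards its own noise.

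Later work on decentralized AirComp has taken other directions. Zhai, Yuan and Wang [2] optimize beamformers jointly with a mixing matrix. Chen and Malitsky [3] numerically design multi-slot precoders without relaying. Dong, Sun and Jafar [4] study the degrees of freedom with two transmitters and two receivers. Michelusi [5] removes the need for channel knowledge and averages the noise over many iterations. We know of no earlier result that determines the latency at fixed SNR for the accuracy considered here.

The closest idea to our scheme is the back-and-forth beamforming of Haddad and Lévêque [6]. It reinforces a noisy broadcast between equal-size clusters and relies on line-of-sight geometry. Matched-filter relaying under fading is also classical [7]. Doubly logarithmic bounds are known for collaborative broadcast in geometric networks [8] and for the binary noisy broadcast model [9], where they have different causes.

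The mechanism here is as follows. Suppose that a constant fraction of the devices hold a unit-power value with error $R/K$. Beamforming to $m$ relays multiplies this error by about $m/K$. Transmitting back adds receiver noise of order $1/m$. The best choice is $m\approx K/\sqrt R$, so two rounds replace $R$ by $\sqrt R$. Our contributions make this precise and show that it is optimal.

- *Back-and-forth centroid beamforming:* We give a linear scheme that attains expected sum error $r/K$ in $2\log_2^+(\ln K/\ln(rND))+O(1)$ rounds. It uses only current and past channels. Outside a rare outage event it is unbiased, like ZF.

- *A matching converse:* No linear scheme saves more than a constant number of rounds. Correlated noise can be cancelled by relaying and feedback, so we bound the SNR that devices would have even if a low-dimensional part of the noise were revealed to them.

- *The cost of linearity:* With quantization, a constant number of rounds suffices. Linear analog modulation is thus not order-optimal in latency when $N$ and $D$ are fixed.

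Section II gives the model and the main result. Sections III and IV present the design and the converse. Section V discusses implications, and Section VI concludes. Proofs are in the Appendix.

## II. Overview of Multi-Round Distributed AirComp

### A. System Model

There are $K\ge2$ full-duplex devices, each with $N$ transmit antennas and one receive antenna. Device $k$ has a state $(s_{k,1},\dots,s_{k,D})$. A round consists of $D$ slots. In slot $i$ of round $t$, device $\ell$ receives

$$y_{\ell,i}(t)=\sum_{k\ne\ell}\mathbf h_{k\ell}(t)^H\mathbf x_{k,i}(t)+w_{\ell,i}(t).\tag{1}$$

All state entries, channel entries and noises are independent $\mathcal{CN}(0,1)$ variables. As in [1], channel knowledge is global and its cost is not counted.

For a signal $z$, we write $\|z\|^2$ for its mean square over states and noise, given the channels. The symbol $\mathsf E$ denotes expectation over channels. For every device, round and channel realization, we require

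$$\sum_{i=1}^D\|\mathbf x_{k,i}(t)\|^2\le DP.\tag{2}$$

The transmit SNR $P>0$ is fixed. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $P$ and may change between occurrences.

### B. Linear Schemes and Performance Metric

In a *linear scheme*, every symbol that a device transmits or outputs is a complex linear combination of its state entries and its observations from completed rounds. The coefficients may depend arbitrarily on the channels of all rounds.

Let $\bar s_i=K^{-1}\sum_ks_{k,i}$, and let $\hat s_{k,i}$ be its estimate at device $k$. Put $\theta_i=\sqrt K\bar s_i$ and $\hat\theta_{k,i}=\sqrt K\hat s_{k,i}$. The sum AirComp error per coordinate is

$$\mathrm{MSE}=\frac1D\sum_{k,i}\|\hat s_{k,i}-\bar s_i\|^2=\frac1{KD}\sum_{k,i}\|\hat\theta_{k,i}-\theta_i\|^2.\tag{3}$$

The zero output has error $1$. In [1], each device estimates the average of the *other* states. That task is equivalent to ours, with the error multiplied by $K^2/(K-1)^2$.

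### C. The Latency Law

Let $T^\star(r)$ be the least number of rounds for which a linear scheme has $\mathsf E[\mathrm{MSE}]\le r/K$. Write

$$L=\frac{\ln K}{\ln(rND)},\qquad \log_2^+L=\max\{0,\log_2L\}.$$

**Theorem 1 (Latency Law).** *There are constants $r_0\ge2$ and $C$, depending only on $P$, such that for all $K,N,D$ and $r\ge r_0$,*

$$\left|T^\star(r)-2\log_2^+L\right|\le C.$$

The two directions are Theorems 2 and 3.

## III. Design of Back-and-Forth Centroid Beamforming

We describe the scheme for one coordinate and drop the index $i$. We may assume that $K$ is large, because the zero output suffices when $K\le r_0$.

### A. The Centroid Hop

Suppose that $a$ devices, called *holders*, have values $z_k$ with $\|z_k\|\le B:=3+4/\sqrt P$. Their *mean* and *spread* are

$$\mu=\frac1a\sum_kz_k,\qquad \Delta=\frac1a\sum_k\|z_k-\mu\|^2.$$

A *hop* $a\to b$ takes one round. A set of $4b$ other devices, the *listeners*, is chosen before the round. Holder $k$ transmits $\sqrt P\,\mathbf p_kz_k/B$, where $\mathbf p_k$ points to the centroid of its channels to the listeners:

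$$\mathbf p_k=\frac{\sum_j\mathbf h_{kj}}{\|\sum_j\mathbf h_{kj}\|}.$$

Listener $j$ computes

$$z'_j=\frac{B\,y_j}{\sqrt P\,\gamma_j},\qquad \gamma_j=\sum_k\mathbf h_{kj}^H\mathbf p_k.$$

The $b$ listeners with the largest $|\gamma_j|$ become the new holders. Their mean and spread are denoted by $\mu'$ and $\Delta'$.

**Lemma 1 (Centroid Hop).** *Let $K^{1/3}\le a,b\le K/8$ and*

$$\beta=\frac{\Delta+1/a}{1+aN/b}.$$

*Given the earlier channels, there is a channel event $\mathcal E$ of probability at least $1-K^{-3}$ such that*

$$\mathsf E[\Delta'1_{\mathcal E}]\le C_1\beta,\qquad \mathsf E[\|\mu'-\mu\|^21_{\mathcal E}]\le C_1\beta/b.$$

*On $\mathcal E$, every new holder also satisfies $\|z'_j-\mu\|^2\le C_1\beta\ln K$. Here $C_1\ge1$ is a constant.*

*Proof:* See Appendix A.

The factor $1/b$ matters because later hops do not reduce an error shared by all holders.

### B. Collecting the Average

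The hops need an accurate starting value. With one antenna, channel inversion toward a collector is limited by the deepest of $K-1$ fades. We avoid this by using half of the network as relays, with uniformly small weights obtained from a Kashin-type argument [10].

**Lemma 2 (Collection).** *There is a linear scheme with $O(1)$ rounds that, except with probability $e^{-cK}$, gives device $1$ the value $\theta$ plus a combination of receiver noises of variance at most $C/K$.*

*Proof:* See Appendix B.

### C. The Complete Scheme

Let $A$ be a large constant, and put

$$n=\lfloor K/8\rfloor,\qquad I=\lceil\log_2^+L\rceil+2,\qquad R_j=K^{2^{-j}},\qquad m_j=\lceil n/(AR_j)\rceil.$$

**Algorithm 1 (Back-and-Forth Centroid Beamforming).**

1. *Collect* $\theta$ at device $1$ by Lemma 2.
2. *Broadcast* the result from one antenna, scaled by $\sqrt P/2$. Choose $n$ devices whose gains have modulus at least $1/2$. They invert the gain and the scaling and become the holders.
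3. *Refine.* For $j=1,\dots,I$, perform the hops $n\to m_j\to n$.
4. *Finish*, using the first case that applies.
   - If $r\ge\max\{N,D\}$, do nothing and set $\omega=1$.
   - If $N\ge D$, perform one hop $n\to n$ and set $\omega=1$.
   - Otherwise, split the coordinates evenly into $J=\lceil R_I\rceil$ classes. Perform a hop $n\to\lfloor n/J\rfloor$, with disjoint listener sets for different classes. Set $\omega=J/2$.
5. *Deliver.* In each of two rounds, the holders send $\sqrt{\omega P}z_k/B$ from their first antennas. Every other device estimates $\mu$ by maximum-ratio combining, normalized to unit gain. Holders output their own values.

If a required channel event fails, the scheme declares an *outage*, and all devices stop and output zero. The third case of Step 4 is the usual all-reduce idea of giving different coordinates to different devices.

**Theorem 2 (Achievability).** *For $r\ge r_0$, Algorithm 1 satisfies (2), uses $2\log_2^+L+O(1)$ rounds, and has $\mathsf E[\mathrm{MSE}]\le r/K$. Its outage probability is $O(K^{-2})$.*

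*Proof:* See Appendix C.

## IV. Converse for Linear Schemes

Fix $r\ge2$. Throughout this section, $L$ exceeds a large constant and the number of rounds satisfies $1\le T\le2\log_2L$. Then $K$ is large, $rND\le K^{1/10}$, and $T=O(\ln\ln K)$.

### A. Genie-Aided SNR

We first reduce the channel-dependent coefficients to a finite list.

**Lemma 3 (Rounding).** *There is a fixed family $\mathcal A$ of at most $\exp(K^{5/4})$ arrays of transmit coefficients with the following property. Suppose that all channel entries have modulus at most $K$, and that some linear scheme satisfies (2) with $\mathrm{MSE}\le2r/K$. Then a scheme with an array in $\mathcal A$ has $\mathrm{MSE}\le3r/K$ and satisfies (2) with $2P$ in place of $P$.*

*Proof:* See Appendix D.

Given the channels, all signals lie in the Hilbert space whose orthonormal basis consists of the states and noises. Let $\Theta$ be the span of $\theta_1,\dots,\theta_D$, and let $\sigma(x)$ be the norm of the projection of $x$ on $\Theta$. Let $M_k(t)$ be the span of the state and observations of device $k$ after $t$ rounds.

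For a subspace $V\supseteq\Theta$, define the *genie-aided SNR*

$$\rho_k(t,V)=\sup_{x\in M_k(t),\ \sigma(x)>0}\frac{\sigma(x)^2}{\operatorname{dist}(x,V)^2}\in[0,\infty].$$

The choice $V=\Theta$ gives the ordinary SNR. A larger $V$ forgives the noise that lies in it. Set

$$q=\lceil K^{2/3}\rceil,\qquad d_t=q\,(C_0D^2\ln K)^{T-t},$$

where $C_0$ is a large constant. We have $D^{2T}\le K^{4(\log_2L)/L}$ and $(C_0\ln K)^T=K^{o(1)}$, so $10d_0\le K^{3/4}$ for large $L$. We track the quantity

$$F_t(\lambda)=\max_{V\supseteq\Theta,\ \dim V\le d_t}\#\{k:\rho_k(t,V)>\lambda\}.$$

The maximizing subspace depends on all channels. The next lemma replaces it by the memories of a few devices. For a set $S$ of devices, write $V_S=\Theta+\sum_{k\in S}M_k(t)$.

**Lemma 4 (Compression).** *For every $t$ and $\lambda>0$, there is a set $S$ with $|S|\le4d_t$ such that*

$$F_t(\lambda)\le2\,\#\{\ell:\rho_\ell(t,V_S)>\lambda/4\}.$$

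*Proof:* See Appendix E.

### B. The Effect of One Round

In the next lemma, $u_k^2$ and $v_k$ are the signal and noise powers sent by device $k$, and $\nu_\ell$ is the signal power received by device $\ell$. All three are normalized by the noise level at a typical receiver.

**Lemma 5 (One Round).** *With probability at least $1-K^{-2}$, the following holds for every array in $\mathcal A$ that meets the doubled power limit, every $1\le t\le T$, and every $S$ with $|S|\le4d_t$. There are a subspace $U\supseteq\Theta$ with $\dim U\le d_{t-1}$ and numbers $u_k,v_k,\nu_\ell\ge0$ with three properties.*

*(a) For all but $5d_t$ devices,*

$$\rho_\ell(t,V_S)\le21\rho_\ell(t-1,U)+8\nu_\ell.$$

*(b) We have $u_k^2\le2DP$ and $\sum_kv_k\le D$. Whenever $\rho_k(t-1,U)$ is finite, $u_k^2\le\rho_k(t-1,U)\,v_k$.*

*(c) For every set $\mathcal B$ of $j\ge1$ devices,*

$$\sum_{\ell\in\mathcal B}\nu_\ell\le CN\ln(eK/j)\left(j\|u\|_2^2+\|u\|_1^2\right).$$

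*Proof:* See Appendix F.

### C. Two Rounds per Square Root

We call the network *$R$-flat* after round $t$ if $F_t(K/R)\le K/R$. We call it *$R$-harmonic* if

$$F_t(\lambda)\le\frac KR+\frac{K^2}{R\lambda}\qquad\text{for all }\lambda>0.$$

Both properties persist when $R$ is decreased. They correspond to the states after the two kinds of hop in Step 3.

**Lemma 6 (Alternation).** *Let $1\le R\le K^{1/4}$. On the event of Lemma 5, the following holds for every array covered by that lemma.*

*(a) If the network is $R$-flat after round $t-1$, it is $R/(CND)$-harmonic after round $t$.*

*(b) If it is $R$-harmonic after round $t-1$, it is $\sqrt R/(CND\ln^2(eR))$-flat after round $t$.*

*Proof:* See Appendix G.

Iterating Lemma 6 gives the converse, which we state without the standing assumptions of this section.

**Theorem 3 (Converse).** *There is a constant $C$ such that the following holds whenever $r\ge2$ and $0\le T\le2\log_2L-C$. With probability at least $1-1/K$ over the channels, every $T$-round linear scheme that satisfies (2) has $\mathrm{MSE}>2r/K$.*

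*Proof:* See Appendix H.

Such schemes have $\mathsf E[\mathrm{MSE}]>r/K$. Together with Theorem 2, this proves Theorem 1.

## V. Implications for Distributed Optimization

### A. Antennas, Dimension and Bias

Up to an additive constant, the latency of one aggregation depends on $N$ and $D$ only through their product. Fix $\delta\in(0,1)$ and let $K$ be large. Theorem 1 gives the following values.

| Regime | Expected sum error | Rounds, up to $O(1)$ |
|---|---|---|
| $N=D=1$ | $r_0/K$ | $2\log_2\log_2K$ |
| $N=D=1$ | $K^{-1+\delta}$ | $2\log_2(1/\delta)$ |
| $ND=K^\delta$ | $r_0/K$ | $2\log_2(1/\delta)$ |

Linear AirComp therefore reaches error $r_0/K$ with bounded latency if and only if $ND\ge K^{\Omega(1)}$. High-dimensional learning tasks meet this condition with one antenna. Low-dimensional tasks, such as position consensus in a swarm, need arrays of polynomial size.

It was found in [1] that biased aggregation harms convergence. Outside outage, Algorithm 1 has no such bias. Collection is exactly aligned, and every later combination has weights that sum to one. Each output is thus the desired average plus zero-mean receiver noise.

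### B. The Cost of Linear Modulation

**Proposition 1.** *If nonlinear processing is allowed, then for all $N$ and $D$ a scheme with $O(1)$ rounds satisfies (2) and attains $\mathsf E[\mathrm{MSE}]\le C/K$.*

*Proof:* See Appendix I.

One refinement cycle already gives an SNR of about $\sqrt K$. This carries a constant fraction of the required digits, and a nonlinear scheme can send the digits separately.

## VI. Concluding Remarks

We have determined, up to an additive constant, how the latency of linear distributed AirComp depends on accuracy, array size and state dimension. Reducing the array from $2K$ antennas to one costs $2\log_2\log_2K+O(1)$ rounds for scalar states.

This is a scaling law, and its unoptimized constant may dominate at practical network sizes. Correlated states, static or line-of-sight channels, and an SNR that grows with $K$ are not covered. The cost of channel acquisition also remains to be studied.

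## Appendix

We use standard Gaussian concentration, Bernstein's inequality and sphere nets [11].

### A. Proof of Lemma 1

Let $\mathbf g_k=(4b)^{-1/2}\sum_j\mathbf h_{kj}$. A Gaussian sample mean is independent of the residuals, so

$$\mathbf h_{kj}^H\mathbf p_k=\frac{\|\mathbf g_k\|}{\sqrt{4b}}+\xi_{jk}.$$

Here the columns $\xi_{\cdot k}$ are i.i.d. $\mathcal{CN}(0,\mathbf I-\mathbf 1\mathbf 1^T/4b)$ and independent of all $\mathbf g_k$.

The sums $\zeta_j=\sum_k\xi_{jk}$ are distributed as $4b$ independent $\mathcal{CN}(0,a)$ variables minus their average. Each of those variables has real part at least $0.3\sqrt a$ with probability above $1/3$. Except with probability $e^{-cK^{1/3}}$, at least $b$ of them do, their average has modulus at most $0.1\sqrt a$, and $\sum_k\|\mathbf g_k\|\ge a\sqrt N/2$. In that case every new holder satisfies

$$|\gamma_j|^2\ge\Gamma:=\frac a{25}\left(1+\frac{aN}b\right).\tag{4}$$

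The event (4) depends only on the gains $\gamma_j$.

Put $e_k=z_k-\mu$. Since $\sum_ke_k=0$,

$$\gamma_j(z'_j-\mu)=\frac1{\sqrt{4b}}\sum_k\big(\|\mathbf g_k\|-\mathsf E\|\mathbf g_k\|\big)e_k+\sum_k\xi_{jk}e_k+\frac{Bw_j}{\sqrt P}.\tag{5}$$

The three terms have expected squared norms at most $a\Delta/4b$, $a\Delta$ and $B^2/P$. Summing over all listeners and dividing by $b\Gamma$ bounds the expected spread on (4) by $C\beta$.

The difference $\mu'-\mu$ is a combination of the right sides of (5), with weights $c_j=1/(b\gamma_j)$ on the new holders and zero elsewhere. On (4), we have $\|c\|^2\le1/(b\Gamma)$. We bound the three contributions.

- The first contributes at most $a\Delta/(b\Gamma)$, because $|\sum_jc_j|^2\le4b\|c\|^2$.
- The second depends on $\xi$ only through $\xi_{jk}-\zeta_j/a$. These residuals are independent of the gains, so it also contributes at most $a\Delta/(b\Gamma)$.
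- The independent receiver noises contribute at most $B^2/(Pb\Gamma)$.

The total is at most $C\beta/b$.

Both sums in (5) have independent centered coefficients $\eta_k$ with bounded sub-Gaussian norms. Minkowski's inequality in an orthonormal basis gives

$$\Big(\mathsf E\big\|\textstyle\sum_k\eta_ke_k\big\|^p\Big)^{1/p}\le C\sqrt{p\,a\Delta}\qquad(p\ge2).$$

Take $p$ of order $\ln K$ and apply Markov's inequality. Except with probability $K^{-4}$, all right sides of (5) have squared norm at most $C(a\Delta+1)\ln K$. Let $\mathcal E$ be the intersection of this event with (4). ∎

### B. Proof of Lemma 2

Split devices $2,\dots,K$ into $O(1)$ groups of size at most $c_0K$, where $c_0\le1/10$ is a small constant. Each group, of size $g$ say, takes two rounds and uses only first antennas.

In the first round, its members send $\sqrt Ps_k$. In the second, choose $m=\lfloor K/2\rfloor$ relays outside the group whose current gains $f_j$ to device $1$ satisfy $|f_j|\ge1/2$. Each candidate qualifies with probability $e^{-1/4}>3/4$, so enough relays exist except with probability $e^{-cK}$. The first-round gain matrix $\mathbf G\in\mathbb C^{m\times g}$ is independent of this choice.

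For a fixed unit vector $x$, the norm $\|\mathbf Gx\|_1$ is a sum of $m$ independent Rayleigh variables of mean $\sqrt\pi/2$. It lies in $[0.8m,m]$ except with probability $2e^{-cm}$. For small $c_0$, this holds on a whole $1/10$-net of size $21^{2g}$, except with probability $e^{-cK}$. Then

$$\|\mathbf Gx\|_1\ge(0.8-1/9)\,m\|x\|_2\ge m\|x\|_2/2\qquad\text{for all }x.$$

The functional $\mathbf Gx\mapsto\mathbf 1^Tx$ thus has norm at most $2\sqrt g/m$ on a subspace of $\ell_1^m$. The Hahn–Banach theorem gives a vector $v$ with

$$v^T\mathbf G=\mathbf 1^T,\qquad\|v\|_\infty\le2\sqrt g/m.$$

Relay $j$ sends $\kappa v_jy_j/f_j$. Except with probability $e^{-cK}$, every row of $\mathbf G$ has squared norm at most $K$. Then $\|y_j\|^2\le1+PK$, and a small constant $\kappa$ meets the power limit.

Device $1$ receives $\kappa\sqrt P$ times the group sum, plus noise of variance $1+\kappa^2\|v\|_2^2\le C$. It adds its estimates of the group sums to $s_1$ and divides by $\sqrt K$. ∎

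### C. Proof of Theorem 2

The number of rounds is $2I+O(1)$. The definition of $I$ gives

$$R_I\le\min\{K,rND\}^{1/4}\le\max\{r,N,D\}^{3/4}.\tag{6}$$

A union bound gives outage probability $O(K^{-2})$, and outage contributes that much to the expected error. Below, expectations are restricted to the event that no outage has yet occurred.

*Power.* After Step 2, the holders have the collected value plus independent noises of variance at most $16/P$. Hence $\|z_k\|\le B$, $\Delta\le16/P$ and $\|\mu-\theta\|^2\le C/K$.

The first hop has $\beta\le CK^{-1/2}$, and each later hop has $\beta\le\Delta+CK^{-1/2}$. By Lemma 1 and induction, the $j$-th hop satisfies

$$\max_k\|z'_k-\mu\|^2\le(C\ln K)^jK^{-1/2}=K^{-1/2+o(1)},\tag{7}$$

since there are $O(\ln\ln K)$ hops. All later held values therefore have norm at most $1+o(1)\le B$.

In the third case of Step 4, (6) gives $J\le D$. A final holder is then active in at most $2D/J$ slots, with power at most $JP/2$ in each. So (2) holds throughout.

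*Spread.* We claim that $\mathsf E\Delta\le A^2R_j/n$ after cycle $j$. This holds for $j=0$ if $A^2\ge16/P$.

For the induction step, use $R_{j-1}=R_j^2$ and $m_j\le2n/(AR_j)$. The first hop of cycle $j$ has $\mathsf E\beta\le4AR_j/n$. The second has $\mathsf E\beta\le(4C_1+1)AR_j/n$. The claim follows if $A\ge C_1(4C_1+1)$.

*Mean.* By Lemma 1, cycle $j$ moves the mean by at most $CR_j/K$ in root mean square. The total movement is at most

$$C\,(\sqrt K+IK^{1/4})/K\le C/\sqrt K.$$

*Finish.* In the first case of Step 4, (6) gives $\mathsf E\Delta\le Cr^{3/4}/K$. In the second and third cases, the extra hop has $\mathsf E\beta\le CR_I/(KN)$ and $\mathsf E\beta\le CR_I/(KJ)$, respectively. Both bounds are at most $C/K$. In all cases $\mathsf E\|\mu-\theta\|^2\le C/K$, and the number $a$ of final holders satisfies $\omega a\ge cK$.

*Delivery.* In round $\tau\in\{1,2\}$, a non-holder with channel gains $f_{k\tau}$ obtains, after scaling,

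$$\gamma_\tau\mu+\sum_kf_{k\tau}(z_k-\mu)+\frac{Bw_\tau}{\sqrt{\omega P}},\qquad\gamma_\tau=\sum_kf_{k\tau}.\tag{8}$$

The middle terms are centered, independent of each other, and independent of $(\gamma_1,\gamma_2)$. Also $\mathsf E(|\gamma_1|^2+|\gamma_2|^2)^{-1}=1/a$. Combining therefore estimates $\mu$ with expected squared error $\Delta+B^2/(\omega Pa)$. The holders have average squared distance $\Delta$ from $\mu$.

Altogether $\mathsf E[\mathrm{MSE}]\le Cr^{3/4}/K$, which is at most $r/K$ for $r\ge r_0$. ∎

### D. Proof of Lemma 3

Stack the states and observations in time order. They equal a matrix $\mathbf A$ applied to the stacked states and noises, where $\mathbf A-\mathbf I$ is strictly block lower triangular with $T+1$ blocks.

The power limit and the channel bound give $\|\mathbf A\|\le K^{O(1)}$. The finite Neumann series gives $\|\mathbf A^{-1}\|\le K^{O(T)}$. All transmitted symbols and outputs have norm $K^{O(1)}$, so their coefficients in terms of the states and observations are bounded by $K^{O(T)}$.

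Every signal is a polynomial of degree at most $T+1$ in these coefficients, with $K^{O(T)}$ terms whose own coefficients are at most $K^{O(T)}$. On the bounded region just found, its Lipschitz constant is $K^{O(T^2)}$.

Round the transmit coefficients to a grid of spacing $K^{-CT^2}$. Every signal moves by at most $K^{-3}$, which gives the stated power and error. There are at most $KND^2T^2\le K^{6/5}T^2$ transmit coefficients, each with $K^{O(T^2)}$ possible values. This gives at most $\exp(K^{5/4})$ arrays. ∎

### E. Proof of Lemma 4

We use a theorem of Guruswami and Sinop [12, Theorem 1.1]. For a finite family of real vectors and integers $p\ge d\ge1$, some $p$ or fewer of the vectors span a subspace whose total squared distance to the family is at most $(p+1)/(p+1-d)$ times that of any $d$-dimensional subspace.

Let $V$ attain $F=F_t(\lambda)$, and assume $F>0$. For each of the $F$ devices counted, choose $x_\ell\in M_\ell(t)$ with $\sigma(x_\ell)=1$ and $\operatorname{dist}(x_\ell,V)^2<1/\lambda$.

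Regard these as real vectors, and apply the theorem with $d=2d_t$ and $p=4d_t$. Let $S$ be the set of selected devices. The selected span lies in $V_S$, so

$$\sum_\ell\operatorname{dist}(x_\ell,V_S)^2<2F/\lambda.$$

At least $F/2$ of the terms are below $4/\lambda$. Those devices have $\rho_\ell(t,V_S)>\lambda/4$. ∎

### F. Proof of Lemma 5

Add independent Gaussian self-links to (1) for the analysis. They change no $M_\ell(t)$, since a device knows what it transmits.

Fix an array in $\mathcal A$, a round $t$ and a set $S$. Let $\mathcal H$ be the span of the states and the noises of earlier rounds. For $\mathbf a\in\mathbb C^D$, let $X(\mathbf a):\mathbb C^{KN}\to\mathcal H$ have as its columns the entries of the vectors $\sum_ia_i\mathbf x_{k,i}(t)$. Let $h_\ell\in\mathbb C^{KN}$ stack the conjugated channels into device $\ell$. The new observations of that device are

$$y_\ell(\mathbf a)=X(\mathbf a)h_\ell+\sum_ia_iw_{\ell,i}(t).$$

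Condition on the earlier channels and on $h_k$ for $k\in S$. This fixes $X$, which we may assume meets the doubled power limit. The vectors $h_\ell$ with $\ell\notin S$ remain independent and standard Gaussian.

*Step 1: A stable subspace.* For $W\subseteq\mathcal H$, let $\Pi_W^\perp$ project on the orthogonal complement of $W$. Define the Hermitian form

$$Q_W(\mathbf a)=\|\mathbf a\|^2+\|\Pi_W^\perp X(\mathbf a)\|_F^2.$$

It is the conditional mean of $\operatorname{dist}(y_\ell(\mathbf a),W)^2$ for $\ell\notin S$. It decreases as $W$ grows and satisfies $1\le\det Q_W\le(1+2KP)^D$.

Start from

$$U_0=\Theta+\sum_{k\in S}M_k(t-1)+\operatorname{span}\{X(\mathbf a)h_k:k\in S,\ \mathbf a\in\mathbb C^D\}.$$

Whenever adding at most $2qD$ dimensions reduces the form by more than half in some direction, add them. Each addition at least halves the determinant. After at most $D\log_2(1+2KP)$ additions, we reach a subspace $U_1$ whose form $Q=Q_{U_1}$ satisfies

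$$Q/2\preceq Q_W\preceq Q\quad\text{whenever }U_1\subseteq W\subseteq\mathcal H,\ \dim W\le\dim U_1+2qD.\tag{9}$$

Choose a $Q$-orthonormal basis $\mathbf e_1,\dots,\mathbf e_D$, and put

$$Z=\Pi_{U_1}^\perp[X(\mathbf e_1),\dots,X(\mathbf e_D)].$$

Then $\|Z\|_F^2\le D$. Form $U$ by adding to $U_1$ the leading $qD$ left singular vectors of $Z$, or its whole range if the rank is smaller. This gives $\|\Pi_U^\perp Z\|^2\le1/q$, and hence

$$\|\Pi_U^\perp X(\mathbf a)\|^2\le Q(\mathbf a)/q\tag{10}$$

in operator norm. For large $C_0$,

$$\dim U\le D+4d_tD(t+1)+2qD^2\log_2(1+2KP)+qD\le d_{t-1}.$$

*Step 2: Concentration.* Fix $\ell\notin S$, and let $W$ be $U$ or $U+M_\ell(t-1)$. Both choices satisfy (9), since $\dim M_\ell(t-1)\le Dt\le qD$.

If $Q(\mathbf a)=1$, the random part of $\operatorname{dist}(y_\ell(\mathbf a),W)^2$ is a weighted sum of independent unit exponentials. The weights sum to at most $1$, and by (10) each is at most $1/q$. By Bernstein's inequality, it deviates from its mean by more than $1/8$ with probability at most $2e^{-cq}$.

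A $1/4$-net of size $9^{2D}$ extends this to a deviation of at most $Q(\mathbf a)/4$ for all $\mathbf a$. So, except with probability $4\cdot9^{2D}e^{-cq}$, every $\mathbf a$ satisfies

$$\operatorname{dist}(y_\ell(\mathbf a),U)^2\le\tfrac54Q(\mathbf a),\qquad \operatorname{dist}\big(y_\ell(\mathbf a),U+M_\ell(t-1)\big)^2\ge\tfrac14Q(\mathbf a).\tag{11}$$

By independence, more than $q$ devices fail (11) with probability at most

$$2^K\big(4\cdot9^{2D}e^{-cq}\big)^q\le\exp(-cK^{4/3}).$$

This permits a union bound over $\mathcal A$, $t$ and $S$.

*Step 3: Proof of (a).* Put $\nu_\ell=\sum_i\sigma(y_\ell(\mathbf e_i))^2$, so that $\sigma(y_\ell(\mathbf a))^2\le\nu_\ell Q(\mathbf a)$. Let $\ell\notin S$ satisfy (11). This excludes at most $4d_t+q\le5d_t$ devices.

Write $x\in M_\ell(t)$ as $x_0+y_\ell(\mathbf a)$ with $x_0\in M_\ell(t-1)$, and let $\delta=\operatorname{dist}(x,U)$. The space $V_S$ lies in the span of $U$ and the round-$t$ noises of the devices in $S$. Those noises are orthogonal to both $x$ and $U$, so $\delta\le\operatorname{dist}(x,V_S)$.

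The second bound in (11) gives $Q(\mathbf a)\le4\delta^2$. The first then gives $\operatorname{dist}(x_0,U)\le(1+\sqrt5)\delta$. If $\rho_\ell(t-1,U)$ is finite, it follows that

$$\sigma(x)^2\le2\sigma(x_0)^2+2\sigma(y_\ell(\mathbf a))^2\le\big(21\rho_\ell(t-1,U)+8\nu_\ell\big)\delta^2.$$

If it is infinite, (a) is trivial.

*Step 4: Proof of (b).* Consider the $ND$ columns of $X(\mathbf e_1),\dots,X(\mathbf e_D)$ that belong to device $k$. They lie in $M_k(t-1)$. Let $u_k^2$ be the sum of their values of $\sigma^2$, and let $v_k$ be the sum of their squared distances to $U$.

The definition of $\rho_k$ gives $u_k^2\le\rho_k(t-1,U)v_k$, and $\sum_kv_k\le\|Z\|_F^2\le D$. Since $Q\succeq\mathbf I$, the matrix $[\mathbf e_1,\dots,\mathbf e_D]$ is a contraction. The power limit therefore gives $u_k^2\le2DP$.

*Step 5: Proof of (c).* The channel submatrix between $j$ transmitters and $j$ receivers has norm at most $C(\sqrt{jN}+\tau)$, except with probability $2e^{-\tau^2}$. There are at most $(eK/j)^{2j}$ such submatrices per round. Except with probability $K^{-3}$, all of them, for all $j$ and $t$, have squared norm at most $CNj\ln(eK/j)$.

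We use the block decomposition familiar from compressed sensing [13]. Sort the transmitters by decreasing $u_k$, and split them into blocks of size $j$. The Euclidean norms of the blocks of $u$ sum to at most $\|u\|_2+\|u\|_1/\sqrt j$.

The quantity $(\sum_{\ell\in\mathcal B}\nu_\ell)^{1/2}$ is the Frobenius norm of the received $\Theta$-coefficients. Each block contributes at most its Euclidean norm times the norm of its channel submatrix. Summing over blocks and squaring proves (c). ∎

### G. Proof of Lemma 6

For a given $\lambda$, choose $S$ by Lemma 4 and apply Lemma 5(a). This gives

$$F_t(\lambda)\le K^{3/4}+2F_{t-1}(\lambda/168)+2\,\#\{\ell:\nu_\ell>\lambda/64\}.\tag{12}$$

Write $\rho_k=\rho_k(t-1,U)$. At most $F_{t-1}(\lambda')$ of these numbers exceed any level $\lambda'$. The bounds below hold for every choice of $S$.

*(a)* At most $K/R$ devices have $\rho_k>K/R$. Apply the power bound of Lemma 5(b) to them and the SNR bound to the rest. This gives $\|u\|_2^2\le CDK/R$.

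Lemma 5(c) with $j=K$ then gives $\sum_\ell\nu_\ell\le CNDK^2/R$. Flatness and the trivial bound $F_{t-1}\le K$ also give

$$F_{t-1}(\lambda/168)\le K/R+168K^2/(R\lambda).$$

Since $K^{3/4}\le K/R$, inequality (12) yields $F_t(\lambda)\le3K/R+CNDK^2/(R\lambda)$.

*(b)* Let $m=\lceil K/\sqrt R\rceil$. The harmonic bound gives $F_{t-1}(m)\le2m$, so $\|u\|_2^2\le CDm$ as before. It also gives

$$\sum_k\min\{\rho_k,K\}\le\frac{K^2}R+\int_{K/R}^K\left(\frac KR+\frac{K^2}{R\lambda'}\right)d\lambda'\le m^2(2+\ln R).$$

At most $2m$ devices have $\rho_k>K$. Use the power bound for them and the Cauchy–Schwarz inequality for the rest:

$$\|u\|_1\le2m\sqrt{2DP}+m\sqrt{D(2+\ln R)}.$$

By Lemma 5(c) with $j=m$, fewer than $m$ devices have $\nu_\ell>CNDm\ln^2(eR)$. Take $\lambda=C'NDm\ln^2(eR)$ with $C'$ large. Then (12) gives $F_t(\lambda)\le7m\le\lambda$. The network is thus $(K/\lambda)$-flat, which proves (b). ∎

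### H. Proof of Theorem 3

Let $C_2$ be a large constant, and put $I=\lfloor\log_2(L/C_2)\rfloor$. If the constant in the theorem is large enough, its hypothesis forces $L$ to be large and $T\le2I$. Adding silent rounds, we may take $T=2I$.

The channel bound of Lemma 3 and the event of Lemma 5 hold together with probability at least $1-1/K$. Suppose that they hold and that some scheme has $\mathrm{MSE}\le2r/K$. Pass to the rounded scheme, which has $\mathrm{MSE}\le3r/K$.

*Start.* The spaces $M_k(0)$ are mutually orthogonal. If $\dim V\le d_0$, the squared Frobenius norms of their projections on $V$ sum to at most $d_0$. So all but $2d_0$ devices satisfy $\operatorname{dist}(x,V)^2\ge\|x\|^2/2$ on $M_k(0)$.

On $M_k(0)$ we also have $\sigma(x)^2=\|x\|^2/K$, so these devices have $\rho_k(0,V)\le2/K$. The network is therefore initially $K^{1/4}$-flat.

*Iteration.* Let $b=\ln(C_3(ND)^{3/2})$, with $C_3$ a large constant. By Lemma 6, if $b\le x\le\frac14\ln K$, two rounds turn $e^x$-flatness into $e^{x'}$-flatness, where

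$$x'=x/2-b-2\ln(1+x).$$

Define

$$\alpha_j=2^{-j-2}\ln K,\qquad x_j=\alpha_j-2b-10\sqrt{\alpha_j}.$$

For $j\le I$ we have $\alpha_j\ge(C_2/4)\ln(rND)$. For large $C_2$, this gives $x_j\ge\max\{b,\ln(100r)\}$. Using $\ln(1+x)\le\sqrt x$ and $7<10/\sqrt2$, we obtain

$$x_j/2-b-2\ln(1+x_j)\ge\alpha_{j+1}-2b-7\sqrt{\alpha_j}\ge x_{j+1}.$$

By induction, the network is $e^{x_j}$-flat after $2j$ rounds. In particular, it is $R$-flat after round $T$ with $R=100r\le K^{1/4}$.

*Error.* Take $V=\Theta$. At least $K/2$ devices have $\rho_k(T,\Theta)\le K/R$. Any output $x$ of such a device satisfies

$$\|x-\theta_i\|^2\ge(1-\sigma(x))^2+\frac RK\sigma(x)^2\ge\frac R{K+R}\ge\frac R{2K}.$$

By (3), $\mathrm{MSE}\ge25r/K$, a contradiction. ∎

### I. Proof of Proposition 1

Treat each coordinate separately, using one antenna. Device $1$ collects $\theta$ by Lemma 2 and clips its real and imaginary parts to $[-\ln K,\ln K]$. It quantizes each part to six digits in base $\lceil K^{1/10}\rceil$. The quantized value has mean-squared error $O(1/K)$.

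Map each of the twelve digits to equally spaced points in $[-1,1]$. Send it by Step 2, the first cycle of Step 3, and five delivery rounds with $\omega=1$. This takes $O(1)$ rounds in total.

We apply (7) and the moment bound in Appendix A. Except with probability $O(K^{-2})$, the mean $\mu$ is within squared norm $K^{-1/2+o(1)}$ of the transmitted point, and the last two terms of (8) have squared norm at most $nK^{-1/2+o(1)}$.

Each non-holder uses its strongest delivery round. All five gains satisfy $|\gamma_\tau|^2<nK^{-0.22}$ with probability at most $K^{-1.1}$. Otherwise its error, given the channels, is Gaussian with variance at most $K^{-0.28+o(1)}$. The holders' errors are smaller.

The squared spacing of the points is of order $K^{-0.2}$, so each device decodes every digit correctly except with probability $O(K^{-1.1})$. A decoding error adds $O(\ln^2K)$ to the squared error. Hence $\mathsf E[\mathrm{MSE}]=O(1/K)$. ∎
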